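\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\alg}{\texttt{BranchVI}}
\newcommand{\regret}{\mathtt{Regret}}
\newcommand{\Vu}{\bar V}
\newcommand{\Vl}{\underline V}
\newcommand{\fu}{\bar f}
\newcommand{\fl}{\underline f}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Regret Analysis for Branching Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the regret bound for \alg, the algorithm of Du and Chen for reinforcement learning with tree-structured trajectories. The proof needs no law of total variance on trees. When the trajectory branches, a one-line bound on each variance suffices, and a single recursion replaces the regret decomposition. The algorithm is unchanged, all parameter values are covered, and our two lower-order terms are no larger in order than those suppressed in the original proof. We show that neither term can be deleted. The argument also avoids a second-moment lemma of the original analysis, which turns out to be false.
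\end{abstract}

\section{Introduction}

In Branching Reinforcement Learning (Branching RL), introduced by \citet{du2022}, an agent plays $m$ base actions at once, and each of them may trigger its own successor state. A recommender that displays several categories, any of which the user may open, is a typical example. An episode is then a tree of depth $H$. The main theorem of \citet[Theorem~6]{du2022} states that, with $S$ states and $N$ base actions, their algorithm \alg{} has regret $O(HL\sqrt{SNK})$ over $K$ episodes with probability at least $1-\delta$, where
\[
L:=\log\frac{6SNH(m^H\vee K)}{\delta}.
\]

The original proof uses eleven lemmas and has three main parts. (i) It develops a value difference lemma and a law of total variance on trees, and bounds the total variance through correlations between layers. (ii) It splits the regret into four terms. (iii) It controls two of these terms by a separate analysis of the cumulative squared gap between optimistic and pessimistic values.

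Two observations make these parts unnecessary. First, a base action is triggered with probability at most $1/m$, so the value of its successor has variance at most $H^2/m$. This bound costs a factor $\sqrt H$. However, it does not depend on the step, so we can sum $1/\sqrt n$ over visit counts directly, which saves a factor $\sqrt L$. Since $H\le 2L$ whenever $m\ge2$, nothing is lost. Second, the regret and the gap between optimistic and pessimistic values obey the same one-step inequality, so one recursion controls both.

Our contributions are the following.
\begin{itemize}
\item We prove the regret bound for \alg{} from four short lemmas (Theorem~\ref{thm:main}). The only results we import are the empirical Bernstein inequality and Ville's inequality.
\item We show that the $O(H^2)$ total variance bound behind the original proof fails for $m\ge2$ (Remark~2). Our proof is therefore also a repair.
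\item We make explicit the two lower-order terms hidden in the original statement, and show that \alg{} needs a term of each kind (Theorem~\ref{thm:lower}).
\end{itemize}
Complete proofs are in the Appendix.

\section{Related Work}

We list the closest analyses and the ideas that we borrow.

\textbf{Standard RL.}
\citet{azar2017} absorb transition errors into a factor $1+O(1/H)$ per step, as we do. The bonus of \alg{} and the induction that proves optimism go back to \citet{zanette2019}. The closest technique is that of \citet{dann2019}, who bound the regret by a recursion on the gap between upper and lower values. Their bonus contains a term of order $SH^2/n$ and is large enough to place the lower value below the value of the executed policy. \alg{} has no such term, so we include the value of the executed policy in the gap instead. The telescoping of squared values that we use for $m=1$ appears in \citet{zhang2021} and \citet{lee2025}. Comparing visit counts with their expectations by a supermartingale follows \citet{dann2017}, and the second-moment bound on a lower tail is as in \citet{maurer2003}. Sharper logarithmic factors are known for other algorithms in standard RL \citep{lee2025,zamir2026}.

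\textbf{RL with Lists of Actions.}
Small click probabilities give small variances, and this has been used to improve the dependence on list length in cascading bandits \citep{vial2022} and cascading RL \citep{du2024}. Those trajectories do not branch. For \alg{} itself, we know of no analysis other than that of \citet{du2022}.

\section{Problem Formulation}

We recall the model of \citet{du2022}.

\textbf{Branching Markov Decision Process.}
The state space $\cS$ has $S\ge2$ elements: an absorbing ending state $s_\perp$ without reward, and the \emph{regular} states. There are $N$ base actions and a family $\cA$ of super actions, each a set of $m$ base actions. A \emph{pair} $x=(s,a)$ always consists of a regular state and a base action.

When $x$ is played, it is triggered with probability $q(x)$. It then pays a known reward $r(x)\in[0,1]$ and produces a successor drawn from $p(\cdot|x)$. Otherwise it pays nothing and produces $s_\perp$. Every play uses fresh independent randomness, and the agent observes the trigger bit and the successor. Let $P_x$ be the overall law of the successor, and write $P_xg=\sum_{s'}P_x(s')g(s')$.

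An episode starts from one node at step $1$. Under a policy $\pi$, a node with regular state $s$ at step $h\le H$ plays $(s,a)$ for every $a\in\pi_h(s)$, where $\pi_h(s)\in\cA$. The $m$ successors are its children.

\begin{assumption}[Bounded Trigger Probability]\label{as:q}
Every pair satisfies $q(x)\le 1/m$.
\end{assumption}

\textbf{Value Functions and Bellman Equations.}
All value functions vanish at $s_\perp$ and at step $H+1$. The values of $\pi$ and the optimal values satisfy
\begin{align*}
V^\pi_h(s)&=\sum_{a\in\pi_h(s)}f^\pi_h(s,a), & f^\pi_h(x)&:=q(x)r(x)+P_xV^\pi_{h+1},\\
V^*_h(s)&=\max_{A\in\cA}\sum_{a\in A}f^*_h(s,a), & f^*_h(x)&:=q(x)r(x)+P_xV^*_{h+1}.
\end{align*}
By Assumption~\ref{as:q} and induction, $0\le V^\pi_h\le V^*_h\le H-h+1$.

\textbf{Regret Minimization.}
In episode $k$ the agent runs a policy $\pi^k$ from an initial state $s^k$, which may depend on the past. Its regret is
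\[
\regret(K)=\sum_{k=1}^K\bigl(V^*_1(s^k)-V^{\pi^k}_1(s^k)\bigr).
\]
Throughout, $\delta\in(0,1)$. The definition of $L$ gives $L\ge1$, $L\ge\log(1+KH)$, and
\begin{equation}\label{eq:HL}
H\le 2L\qquad\text{if }m\ge2.
\end{equation}

\section{Properties of the Branching Markov Decision Process}

This section contains everything that we need to know about the tree.

\subsection{The Number of Visits}

Condition on the past at the start of episode $k$, including $s^k$ and $\pi^k$. Let $d^k_h(s)$ be the expected number of nodes at step $h$ with regular state $s$. The expected number of plays of $(s,a)$ at that step is $w^k_h(s,a):=d^k_h(s)\mathbf 1\{a\in\pi^k_h(s)\}$, and for regular $s'$,
\begin{equation}\label{eq:flow}
d^k_{h+1}(s')=\sum_x w^k_h(x)P_x(s').
\end{equation}
A node has at most one regular child on average. Hence $\sum_s d^k_h(s)\le1$, $w^k_h(x)\le1$ and $\sum_xw^k_h(x)\le m$. Put
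\[
w^k(x):=\sum_{h=1}^Hw^k_h(x)\le H,\qquad W^k(x):=1+\sum_{j\le k}w^j(x),
\]
and let $n^k(x)$ be the number of plays of $x$ before episode $k$.

\begin{lemma}[Visitation]\label{lem:visit}
With probability at least $1-\delta/2$, for all $k$ and $x$,
\[
n^k(x)\ge \tfrac12W^k(x)-3HL^2.
\]
\end{lemma}

\textbf{Remark 1.}
A pair can be played exponentially often in one episode. This does no harm here, because a lower tail bound for nonnegative variables needs only a second moment.

\subsection{The Variance of the Optimal Value}

Let $\sigma_h(x)$ be the standard deviation of $V^*_{h+1}$ under $P_x$.

\begin{lemma}[Variance]\label{lem:var}
For every $m$, we have $\sigma_h(x)^2\le H^2/m$. If $m=1$, then in addition $\sum_{h,x}w^k_h(x)\sigma_h(x)^2\le H^2$ for every $k$.
\end{lemma}

\textbf{Remark 2.}
The second statement does not extend to $m\ge2$. Take one regular state to which every triggered pair returns, with $q\equiv1/m$ and $r\equiv1$. Every policy has $V^\pi_{h+1}=H-h$ and $d^k_h=1$ at this state, so
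\[
\sum_{h,x}w^k_h(x)\sigma_h(x)^2=\Bigl(1-\frac1m\Bigr)\sum_{j=0}^{H-1}j^2=\Theta(H^3).
\]
For $H\ge20$ this exceeds the bound $3H^2$ asserted by Lemmas~4 and~5 of \citet{du2022}. The proof of their Lemma~5 treats two nodes as independent when neither descends from the other, although they may share triggered ancestors.

\section{Branching Reinforcement Learning with Regret Minimization}

We now recall the algorithm, state its guarantee, and examine the lower-order terms.

\subsection{Algorithm \alg}

Fix an episode $k$ and a pair $x$, and drop them from the notation where possible. Let $\hat q$ and $\hat P$ be the empirical trigger frequency and successor law over the $n=n^k(x)$ earlier plays of $x$. Write
\[
u:=\sqrt{L/n},\qquad \|g\|:=(\hat Pg^2)^{1/2},\qquad \hat\sigma(g):=\min_{c\in\mathbb R}\|g-c\|.
\]
Thus $\hat\sigma$ is the empirical standard deviation, and $|\hat\sigma(g)-\hat\sigma(g')|\le\|g-g'\|$. For $h=H,\dots,1$, \alg{} computes
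\begin{gather*}
b_h(x)=4u\bigl(r+\hat\sigma(\Vu_{h+1})+\|\Vu_{h+1}-\Vl_{h+1}\|\bigr)+36Hu^2,\\
\fu_h(x)=\hat qr+\hat P\Vu_{h+1}+b_h(x),\qquad
\fl_h(x)=\hat qr+\hat P\Vl_{h+1}-b_h(x),\\
\pi_h(s)\in\argmax_{A\in\cA}\sum_{a\in A}\fu_h(s,a),\\
\Vu_h(s)=\min\Bigl\{H,\sum_{a\in\pi_h(s)}\fu_h(s,a)\Bigr\},\qquad
\Vl_h(s)=\max\Bigl\{0,\sum_{a\in\pi_h(s)}\fl_h(s,a)\Bigr\},
\end{gather*}
and then executes $\pi^k=\pi$. This is Algorithm~1 of \citet{du2022}, with $b_h=b^{k,q}r+b^{k,qpV}$ in their notation. When $n=0$ the bonus is infinite, so $\fu_h=+\infty$ and $\fl_h=-\infty$.

\subsection{Regret Upper Bound for \alg}

\begin{theorem}[Regret Upper Bound]\label{thm:main}
There is an absolute constant $C$ such that, for every branching MDP satisfying Assumption~\ref{as:q} and every $K\ge1$, with probability at least $1-\delta$, \alg{} satisfies
\begin{equation}\label{eq:main}
\regret(K)\le C\Bigl(HL\sqrt{SNK}+\sqrt{mSNHKL}+S^2NH^2L^2\Bigr).
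\end{equation}
The last two terms are of lower order as $K\to\infty$, so the regret is
\[
O\Bigl(H\sqrt{SNK}\,\log\frac{SNH(m^H\vee K)}{\delta}\Bigr).
\]
For $K\ge m^H$, the logarithm is $\log(SNHK/\delta)$.
\end{theorem}

\textbf{Remark 3.}
This is Theorem~6 of \citet{du2022}, with $O(\cdot)$ read as in their proof. Up to constants, that proof ends with
\[
HL\sqrt{SNK}+L\sqrt{mSNHK}+S^2NH^2L^2\sqrt{mL}
\]
and reports the first term. Each term in \eqref{eq:main} is at most its counterpart here. The first term of \eqref{eq:main} is the largest once $m\le HL$ and $K\ge S^3NH^2L^2$. If $K$ is unknown and episode $k$ computes $L$ with $k$ in place of $K$, then \eqref{eq:main} holds for all $K$ simultaneously (Remark~5).

\textbf{Outline of the Analysis.}
We follow the single quantity
\begin{equation}\label{eq:D}
D_h:=\Vu_h-\min\{\Vl_h,V^{\pi}_h\}.
\end{equation}
It dominates both the regret of the episode and the gap that appears in the bonus. Every error that involves $D_{h+1}$ is absorbed into a factor $1+2/H$, leaving a cost of order $(1+\sigma_h)u+SH^2u^2$ per play. We sum these costs with Lemmas~\ref{lem:visit} and~\ref{lem:var}.

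\subsection{Regret Lower Bound for \alg}

\begin{theorem}[Necessity of Lower-Order Terms]\label{thm:lower}
Let $\delta=1/4$. If either the second or the third term is deleted from \eqref{eq:main}, then no absolute constant $C$ makes the guarantee true, even under the restriction $K\ge m^H$. For the third term, this is already so when $m=1$.
\end{theorem}

\textbf{Remark 4.}
One could read the original theorem as $\regret(K)\le CHL\sqrt{SNK}$, uniformly in all parameters and with no lower-order terms. We do not prove that reading, and Theorem~\ref{thm:lower} shows that it is false.

\section{Conclusion and Future Work}

The regret bound for \alg{} follows from one recursion, a lower bound on visit counts, and elementary variance bounds. No total variance bound on trees is needed, because $L$ is already at least $H/2$ when $m\ge2$.

Two questions remain. One is whether the factor $S^2$ in \eqref{eq:main} can be reduced for this algorithm. The other concerns the reward-free upper bound of \citet{du2022}, which we have not treated. Its proof also uses the bound refuted in Remark~2, so its dependence on $H$ should be re-examined.

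\appendix
\section*{Appendix}

\section{Proofs for Properties of Branching MDP}

\subsection{Proof of Lemma~\ref{lem:visit}}

\begin{proof}
Fix $x$ and a policy. Let $X$ count the plays of $x$ in a subtree with a given root state and $j\le H$ steps remaining, so that $\ex X\le H$. We claim that $\ex X^2\le jH\,\ex X$. This is trivial for $j=0$. For $j\ge1$, $X$ is a nonnegative constant plus the independent counts $X_1,\dots,X_m$ in the subtrees of the children. The induction hypothesis, averaged over the state of each child, gives
\[
\ex X^2=\sum_{i}\var X_i+(\ex X)^2\le(j-1)H\,\ex X+H\,\ex X.
\]

For a whole episode we thus have $\ex X^2\le\tau\,\ex X$ with $\tau=H^2$. If $m=1$, we take $\tau=H$ instead, which is valid because $X\le H$. In both cases $\tau\le2HL$, by \eqref{eq:HL} and $L\ge1$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\[
\ex e^{-X/\tau}\le1-\frac{\ex X}{2\tau}\le e^{-\ex X/(2\tau)}.
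\]
Hence $M_k:=\exp\bigl(\frac1\tau\bigl(\frac12\sum_{j<k}w^j(x)-n^k(x)\bigr)\bigr)$ is a nonnegative supermartingale with $M_1=1$. Ville's inequality states that such a process satisfies $\Pr[\sup_kM_k\ge\lambda]\le1/\lambda$. Take $\lambda=2SN/\delta\le e^L$ and a union bound over $x$. With probability at least $1-\delta/2$, for all $k$ and $x$,
\[
n^k(x)\ge\tfrac12\bigl(W^k(x)-1-H\bigr)-\tau L\ge\tfrac12W^k(x)-3HL^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}

\begin{proof}
First, $\sigma_h(x)^2\le P_x(V^*_{h+1})^2\le q(x)H^2\le H^2/m$.

If $m=1$, the episode is a path $s_1,\dots,s_{H+1}$. Let $Y_h=V^*_h(s_h)$ and $\mu_h=\ex[Y_{h+1}\mid s_h]$. The Bellman equation gives $0\le\mu_h\le Y_h\le H$, so $Y_h^2-\mu_h^2\le2H(Y_h-\mu_h)$. Therefore
\[
\sum_xw^k_h(x)\sigma_h(x)^2=\ex[Y_{h+1}^2-\mu_h^2]\le\ex[Y_{h+1}^2-Y_h^2]+2H\,\ex[Y_h-Y_{h+1}].
\]
Summed over $h$, the right side telescopes to $2HY_1-Y_1^2\le H^2$.
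\end{proof}

\section{Proofs for Branching RL with Regret Minimization}

\subsection{Proof of Regret Upper Bound}

\subsubsection{Concentration}

We use the empirical Bernstein inequality \citep[Theorem~1]{audibert2009}. Let $Z_1,\dots,Z_n$ be i.i.d.\ in $[0,B]$, with sample mean $\bar Z$ and $\hat v=\frac1n\sum_i(Z_i-\bar Z)^2$. For $t>0$, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq:EB}
|\bar Z-\ex Z_1|\le\sqrt{2\hat vt/n}+3Bt/n.
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
On an event $\cE$ of probability at least $1-\delta/2$, the following hold for all $k\le K$, $h\le H$, pairs with $n\ge1$, and functions $g:\cS\to[0,\infty)$:
\begin{gather}
\bigl|(\hat q-q)r+(\hat P-P)V^*_{h+1}\bigr|\le ur+2u\hat\sigma(V^*_{h+1})+12Hu^2,\label{eq:c1}\\
\hat Pg\le(1+1/H)Pg+16SHu^2\max g.\label{eq:c2}
\end{gather}
\end{lemma}

\begin{proof}
Draw in advance an i.i.d.\ sequence of outcomes for each pair, and let its successive plays read this sequence. Apply \eqref{eq:EB} with $t=2L$ to each pair, each $n\le KHm^H$, and each of the following $1+H+S\le2SH$ statistics: the trigger bit, the values $V^*_{h+1}$ of the successor, and the indicators of the possible successors. The total failure probability is at most
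\[
SN\cdot KHm^H\cdot2SH\cdot3e^{-2L}\le\delta/2.
\]
The right side of \eqref{eq:EB} is now $2u\sqrt{\hat v}+6Bu^2$. The trigger bit has $\hat v\le1/4$, so \eqref{eq:c1} follows. For $z=\hat P(s')$, the indicator of $s'$ has $\hat v\le z$, so
\[
z\le P(s')+2u\sqrt z+6u^2\le P(s')+\frac z{H+1}+(H+7)u^2.
\]
Thus $z\le(1+1/H)P(s')+16Hu^2$. Multiplying by $g(s')$ and summing gives \eqref{eq:c2}.
\end{proof}

\subsubsection{Optimism and Pessimism}

\begin{lemma}[One-Step Recursion]\label{lem:step}
On $\cE$, in every episode $k\le K$, we have $0\le\Vl_h\le V^*_h\le\Vu_h\le H$ for all $h$. Moreover, if all pairs $x=(s,a)$ with $a\in\pi_h(s)$ have been played before, then the gap \eqref{eq:D} satisfies
\[
D_h(s)\le\sum_{a\in\pi_h(s)}\Bigl[12\bigl(1+\sigma_h(x)\bigr)u(x)+312SH^2u(x)^2+\Bigl(1+\frac2H\Bigr)P_xD_{h+1}\Bigr].
\]
\end{lemma}

\begin{proof}
We use backward induction, starting from the zero values at step $H+1$. Fix a pair with $n\ge1$. Omit the index $h+1$ on values and on $D$, and the index $h$ on $f$, $b$ and $\sigma$.

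Let $\xi=(\hat q-q)r+(\hat P-P)V^*$. Since $\Vl\le V^*\le\Vu$, we have $\hat\sigma(V^*)\le\hat\sigma(\Vu)+\|\Vu-\Vl\|$, and \eqref{eq:c1} gives $|\xi|\le b$. Hence
\[
\fu-f^*=b+\xi+\hat P(\Vu-V^*)\ge0,\qquad f^*-\fl=b-\xi+\hat P(V^*-\Vl)\ge0.
\]
The inequalities $\fl\le f^*\le\fu$ also hold when $n=0$. Summing over a super action, and using $0\le V^*_h\le H$, proves the first claim at step $h$.

Next,
\[
\fu-\fl=2b+\hat P(\Vu-\Vl),\qquad
\fu-f^\pi\le2b+\hat P(\Vu-V^*)+P(V^*-V^\pi).
\]
Applying \eqref{eq:c2} to each line gives the common bound
\begin{equation}\label{eq:common}
\max\{\fu-\fl,\ \fu-f^\pi\}\le2b+(1+1/H)PD+16SH^2u^2.
\end{equation}
It remains to bound $b$. For $|g|\le H$, applying \eqref{eq:c2} to $g^2$ gives $\|g\|\le\sqrt{2Pg^2}+4SH^2u$. We use this for $g=V^*-PV^*$ and for $g=D$, noting that $PD^2\le H\,PD$:
\begin{align*}
b&\le4u\bigl(1+\|V^*-PV^*\|+2\|D\|\bigr)+36Hu^2\\
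&\le6(1+\sigma)u+8u\sqrt{2H\,PD}+84SH^2u^2\\
&\le6(1+\sigma)u+\frac{PD}{2H}+148SH^2u^2.
\end{align*}
The last step is the AM--GM inequality. Insert this into \eqref{eq:common} and sum over $a\in\pi_h(s)$. The second claim follows, because $\Vu_h(s)\le\sum_a\fu$, $\Vl_h(s)\ge\sum_a\fl$ and $V^\pi_h(s)=\sum_af^\pi$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the events of Lemmas~\ref{lem:visit} and~\ref{lem:conc}, which hold together with probability at least $1-\delta$.

\medskip\noindent\textbf{Step 1: Unroll the recursion.}
Define
\[
c^k_h(x):=H\,\mathbf 1\{W^k(x)\le12HL^2\}+24\bigl(1+\sigma_h(x)\bigr)\sqrt{\frac{L}{W^k(x)}}+\frac{1248SH^2L}{W^k(x)}.
\]
For every regular $s$, we claim that
\[
D^k_h(s)\le\sum_{a\in\pi^k_h(s)}\Bigl[c^k_h(s,a)+\Bigl(1+\frac2H\Bigr)P_{s,a}D^k_{h+1}\Bigr].
\]
If some pair in the sum has $W^k\le12HL^2$, this holds because $0\le D^k\le H$ at every step. Otherwise Lemma~\ref{lem:visit} gives $n^k\ge W^k/4$ for all these pairs, and the claim follows from Lemma~\ref{lem:step}.

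Multiply by $d^k_h(s)$, sum over $s$, and iterate using \eqref{eq:flow}. Since $V^*_1-V^{\pi^k}_1\le D^k_1$ and $(1+2/H)^H\le e^2$,
\begin{equation}\label{eq:reg}
\regret(K)\le e^2\sum_{k,h,x}w^k_h(x)c^k_h(x).
\end{equation}

\medskip\noindent\textbf{Step 2: Sum over visits.}
For nonincreasing $\phi$, we have $\sum_{k\le K}w^k(x)\phi(W^k(x))\le\int_1^{W^K(x)}\phi(t)\,dt$. Also $W^K(x)\le1+KH\le e^L$ and $\sum_x(W^K(x)-1)\le mHK$. Consequently,
\begin{gather}
\sum_{k,x}w^k(x)\mathbf 1\{W^k(x)\le12HL^2\}\le12SNHL^2,\qquad
\sum_{k,x}\frac{w^k(x)}{W^k(x)}\le SNL,\label{eq:s1}\\
\sum_{k,x}\frac{w^k(x)}{\sqrt{W^k(x)}}\le2\sum_x\sqrt{W^K(x)-1}\le2\sqrt{mSNHK}.\label{eq:s2}
\end{gather}

\medskip\noindent\textbf{Step 3: Bound the variance term.}
Let $T:=\sum_{k,h,x}w^k_h(x)\sigma_h(x)/\sqrt{W^k(x)}$. If $m\ge2$, then Lemma~\ref{lem:var}, \eqref{eq:s2} and \eqref{eq:HL} give
\[
T\le\frac H{\sqrt m}\cdot2\sqrt{mSNHK}\le3H\sqrt{SNKL}.
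\]
If $m=1$, then the Cauchy--Schwarz inequality, Lemma~\ref{lem:var} and \eqref{eq:s1} give $T\le\sqrt{KH^2\cdot SNL}$. In either case, \eqref{eq:reg} becomes
\[
\regret(K)\le e^2\Bigl(72HL\sqrt{SNK}+48\sqrt{mSNHKL}+1260S^2NH^2L^2\Bigr).\qedhere
\]
\end{proof}

\textbf{Remark 5 (Unknown $K$).}
Suppose that episode $k$ uses $L_k:=\log(6SNH(m^H\vee k)/\delta)$. In Lemma~\ref{lem:conc}, take $t=2L_j$ for the sample sizes $(j-1)Hm^H<n\le jHm^H$. Since $\sum_{j\ge1}(m^H\vee j)^{-2}\le2m^{-H}$, the failure probability is at most $\delta^2/(3N)\le\delta/2$. Lemmas~\ref{lem:conc} and~\ref{lem:step} then hold in every episode $k$ with $L_k$ in place of $L$. The event in the proof of Lemma~\ref{lem:visit} does not depend on $K$, and $L_k\le L_K$ for $k\le K$. So the three steps above give \eqref{eq:main} for all $K$ on one event.

\subsection{Proof of Theorem~\ref{thm:lower}}

This subsection is not used in the proof of the upper bound.

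\begin{proof}
Both instances below have one regular state, to which every triggered pair returns, and two disjoint super actions $A_1,A_2$. Each episode plays exactly $H$ super actions at this state, and the regret equals the number of plays of $A_2$. We work on $\cE$, which has probability at least $7/8>\delta$.

Let $n_i$ count the earlier plays of $A_i$, and let $u_i=\sqrt{L/n_i}$. We will show that every episode $k\ge2$ that starts with $n_2\le n_1/4$ plays $A_2$ at least $H/4$ times. Any other episode $k\ge2$ already starts with $n_2>(k-1)H/5$. Induction on the number of episodes then gives
\[
\regret(K)\ge(K-1)H/5.
\]
If $n_2=0$, only $A_2$ has an infinite bonus, and it is played at every step. So assume $1\le n_2\le n_1/4$, which gives $u_2\ge2u_1$.

\medskip\noindent\textbf{The second term.}
Take $H=1$, $N=2m$, $K=m^2$ and $r\equiv1$, with $q=1/m$ on $A_1$ and $q=0$ on $A_2$. By \eqref{eq:c1} and $mu_1\ge1$,
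\[
\sum_{a\in A_1}\fu_1\le1+m(5u_1+48u_1^2)<m(8u_1+144u_1^2)\le\sum_{a\in A_2}\fu_1,
\]
so $A_2$ is played. The regret is $\Omega(m^2)$, whereas the first and third terms of \eqref{eq:main} are $O(m^{3/2}\log m)$.

\medskip\noindent\textbf{The third term.}
Take $m=1$, $N=2$, $q\equiv1$ and $H=K^2$, with $K$ large and even. Let $r=1$ on $A_1$ and $r=0$ on $A_2$. The empirical model is exact. With $G_h:=\Vu_h-\Vl_h\in[0,H]$ at the regular state, the bonus is
\[
b_h=4u(r+G_{h+1})+36Hu^2,\qquad\text{where }u\ge v:=K^{-3/2}.
\]
Thus $\Vu_h\ge\Vu_{h+1}$, and whenever $\Vu_h<H$ we have $G_h\ge(1+4v)G_{h+1}+36Hv^2$. If $\Vu_{3H/4}<H$, it follows that $G_{3H/4}\ge36Hv^2(1+4v)^{H/4}$. Since $vH=\sqrt K$, this exceeds $H$ for large $K$, which is impossible. Hence $\Vu_h=H$ for all $h\le3H/4$.

For the $H/4$ steps with $H/2\le h<3H/4$, we also have $\Vl_{h+1}\le V^*_{h+1}\le H/2$, so $G_{h+1}\ge H/2$. At these steps,
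\[
\fu_h(A_2)-\fu_h(A_1)\ge4(u_2-u_1)G_{h+1}-1-4u_1\ge(2H-4)v-1>0,
\]
so $A_2$ is played. The regret is $\Omega(K^3)$, whereas the first and second terms of \eqref{eq:main} are $O(K^{5/2}\log K)$.
\end{proof}

\end{document}
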